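\documentclass[a4paper,10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathbb{K}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\vect}{\operatorname{Vect}}

\title{Polynomial invariants of solvable loops\\ by weighted degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
De Oliveira, Bensalem and Prevosto showed that a solvable polynomial
assignment can be made linear by adding variables, and that the linear
semi-invariants of the new loop are the eigenvectors of its dual. We give a
short, self-contained proof of both statements over any field. The first
follows from one inequality on a weighted degree, with no induction on blocks,
triangularization or termination argument, and comes with a degree bound that
is optimal in the worst case. The second is a classical fact, which we read off
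from the subspaces of a plane. Eigenvectors can miss relations that hold from a
given initial state. We show that, up to a chosen degree, all such relations
are determined by a run whose length is polynomial in that degree.
\end{abstract}

\section{Introduction}

To prove a program correct, one has to summarize its loops by formulas that
remain true after any number of iterations. Polynomial equations are useful
summaries for numerical code, but their computation traditionally involves
closed forms of recurrences and Gr\"obner bases.

For solvable loops, de Oliveira, Bensalem and Prevosto~\cite{dOBP} replaced
these tools by linear algebra. Their main result has two halves.
\emph{Linearization} turns a solvable assignment into a linear one on finitely
many monomials (their Properties~1 and~2). \emph{Invariant generation}
identifies the semi-invariants of a linear assignment with the eigenvectors of
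its dual (their Theorem~1).

We prove both halves from the definitions, as Property~\ref{lin} and
Theorem~\ref{main}. The simplification lies in the first. Instead of creating
monomials on demand and showing that this stops, we list them in advance: for
an assignment of degree at most $D$, a variable of the $j$-th block gets the
weight $D^{j-1}$, and we keep all monomials below a weight bound. The second
half already has a textbook proof of three lines. Ours merges its two
directions and its degenerate case, and we claim no greater gain for that half.

The remaining results are not needed for this proof. They settle in which
sense the method is complete.

\paragraph{Outline.}
Section~\ref{prel} fixes the notation and Section~\ref{overview} works through
an example. Sections~\ref{sec:lin} and~\ref{sec:inv} state the two halves.
Section~\ref{sec:ext} deals with completeness, and Section~\ref{sec:mult} with
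loops whose bodies share a partition. Section~\ref{comp} compares the argument
with earlier ones. The appendix contains the proofs in full.

\paragraph{State of the art.}
Solvable mappings are due to Rodr\'iguez-Carbonell and Kapur~\cite{RK}, who
analyze them through closed forms. M\"uller-Olm and Seidl~\cite{MS1} treat
monomials as new variables in affine programs, where substitution cannot raise
the ordinary degree. Our proof is their observation with another notion of
degree.

The closest later work is that of Hark, Frohn and Giesl~\cite{HFG}. They
linearize triangular loops, whose blocks have size one, and bound the result
with a degree defined recursively along the dependencies. Weighted degrees are
also a standard tool for triangular polynomial mappings, see
e.g.~\cite{BvS}, and linearizable mappings are studied in~\cite{FM} under the
name \emph{locally finite}. The idea of weighting variables is therefore not
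ours. Likewise, the eigenvector criterion is a case of the classical lemma on
linear forms with nested kernels~\cite[Lemma~3.9]{Rudin}.

The extensions combine the weights with known ideas. The conditions
$Q\circ g=\lambda Q$ and $Q\mid Q\circ g$ correspond to the constant-scale and
polynomial-scale consecution of~\cite{SSM}. Moreno Maza and Xiao~\cite{MX}
interpolate candidate invariants on reachable states and check them afterwards.
Proving an identity between linear recurrent sequences from its first values is
standard~\cite{Z}. Propagating a basis of reachable states is the version of
Karr's algorithm~\cite{Karr} given in~\cite{MS2}.

\section{Preliminaries}\label{prel}

\paragraph{Mathematical background.}
Throughout, $\K$ is an arbitrary field, $X=(x_1,\dots,x_n)$, and $\vect$
denotes the linear span. The constant $1$ counts as a monomial, so there are
$\binom{n+r}{r}$ monomials of degree at most $r$. The dual of a linear mapping
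$f:\K^m\to\K^m$ acts on linear forms by $f^*(\varphi)=\varphi\circ f$. For
$\lambda\in\K$ we put $E_\lambda=\ker(f^*-\lambda\,\mathrm{Id})$.

\paragraph{Programming model.}
A loop repeats a simultaneous assignment $X:=g(X)$, where $g\in\K[X]^n$, an
arbitrary number of times. We write $g_x$ for the polynomial assigned to the
variable $x$. As in~\cite{dOBP}, guards are ignored.

\begin{definition}
The mapping $g$ is \emph{solvable} if the variables can be split into non-empty
blocks $w_1,\dots,w_k$ such that, for each $x\in w_j$, the polynomial $g_x$ is
a linear form in $w_j$ plus a polynomial in $w_1,\dots,w_{j-1}$ (a constant if
$j=1$).
\end{definition}

We fix such a partition and an integer $D\ge1$ bounding the degree of $g$.

\section{Overview of our approach}\label{overview}

\paragraph{Steps of the proof.}
Consider the running example of~\cite{dOBP}:
\begin{verbatim}
    while (*) do (x,y) := (x + y*y, y + 1) done
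\end{verbatim}
Replacing $x$ by $x+y^2$ raises the degree. It no longer does if $y$ counts for
$1$ and $x$ counts for $2$. The monomials of weight at most $3$ are then
$1,y,y^2,y^3,x,xy$, and each of them must be sent to a linear combination of
the six. For instance, $xy$ becomes $xy+x+y^2+y^3$. These are exactly the six
variables selected in~\cite{dOBP}.

The loop is now a linear mapping $f$ of $\K^6$. Given a linear form $\varphi$,
plot its value after an iteration against its value before. The points obtained
form a subspace of the plane. If the equation $\varphi=0$ is preserved, this
subspace contains no non-zero vertical vector, so it lies on a line of some
slope $\lambda$. This slope is the eigenvalue. For $-6x+y-3y^2+2y^3$ it
equals~$1$.

\paragraph{Extension to a given initial state.}
Since the dimension is six, six states suffice to test a relation of weight at
most $3$. From $(0,0)$ these are $(0,0)$, $(0,1)$, $(1,2)$, $(5,3)$, $(14,4)$
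and $(30,5)$. They satisfy $6x=y-3y^2+2y^3$, hence so do all later states.

\section{Generation of loop invariants}

\subsection{Linearization of solvable loops}\label{sec:lin}

\begin{definition}
A \emph{linearization} of $g$ is a finite column $\mu$ of polynomials, whose
entries include $1,x_1,\dots,x_n$, together with a matrix $A$ over $\K$ such
that $\mu\circ g=A\mu$.
\end{definition}

In the notation of~\cite{dOBP}, $\mu$ is $(X,P(X))$.

\paragraph{Weights.}
Set $\wt(x)=D^{j-1}$ for $x\in w_j$. The weight of a monomial is the sum of the
weights of its variables, counted with multiplicity. The weight of a polynomial
is the largest weight of its monomials, with $\wt(0)=-\infty$. Let $\mu_r$ be
the column of all monomials of weight at most $r$, and let $N_r$ be its length.

\begin{property}\label{lin}
Let $g$ be solvable, with $n$ variables, $k$ blocks and degree at most $D$.
Then
\begin{equation}\label{key}
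 \wt(Q\circ g)\le\wt(Q)\qquad\text{for all }Q\in\K[X].
\end{equation}
For every integer $r\ge D^{k-1}$, there is a matrix $A$ such that $(\mu_r,A)$
is a linearization of $g$. The entries of $\mu_r$ have degree at most $r$, so
$N_r\le\binom{n+r}{r}$. They include all monomials of degree at most $d$
whenever $r\ge dD^{k-1}$.
\end{property}

This covers the linearization, its size bound, and the elevation to any higher
degree.

\paragraph{Remark.}
The degree $D^{k-1}$ cannot be lowered in general. Take
$g=(x_1,x_1^D,\dots,x_{k-1}^D)$. In any linearization, $x_k\circ g^{k-1}$ is an
entry of $A^{k-1}\mu$, and it equals $x_1^{D^{k-1}}$. Definition~2
of~\cite{dOBP} uses one letter for the degrees of $g$ and of $P$. The case
$k=3$, $D=2$ shows that these degrees must be allowed to differ. We read that
definition accordingly, as does the size bound of~\cite{dOBP}, which is
expressed through the degree of $P$.

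\subsection{Semi-invariants}\label{sec:inv}

\begin{definition}
Let $f:\K^m\to\K^m$ be linear. A linear form $\varphi$ on $\K^m$ is a
\emph{semi-invariant} of $f$ if $\varphi(Y)=0$ implies $\varphi(f(Y))=0$ for
every $Y\in\K^m$.
\end{definition}

\begin{theorem}\label{main}
Let $f:\K^m\to\K^m$ be linear. A linear form $\varphi$ is a semi-invariant of
$f$ if and only if $\varphi\in E_\lambda$ for some $\lambda\in\K$.

In particular, let $g$ be solvable and let $f(Y)=AY$, with $(\mu_r,A)$ as in
Property~\ref{lin}. Then $\varphi\mapsto\varphi(\mu_r)$ is a bijection from the
semi-invariants of $f$ onto the polynomials $Q$ of weight at most $r$ that
satisfy $Q\circ g=\lambda Q$ for some $\lambda\in\K$.
\end{theorem}

\paragraph{Algorithm.}
To obtain every such $Q$ of degree at most $d$, take $r=dD^{k-1}$, expand
$\mu_r\circ g$ to read the rows of $A$, and compute the eigenspaces of its
transpose. Since $k\le n$, the matrix has at most $(dD^{n-1}+1)^n$ rows. For
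fixed $n$, this is polynomial in $d$ and $D$.

\subsection{Completeness of the method}\label{sec:ext}

\paragraph{Equations preserved on program states.}
A semi-invariant must be preserved at every vector $Y$, although only the
vectors $\mu_r(X)$ represent program states. For a square-free equation, and
states taken in an algebraic closure $\overline\K$, nothing is lost by this
stronger demand.

\begin{property}\label{hyp}
Let $g$ be solvable, and let $Q\in\K[X]$ be non-zero with no repeated
irreducible factor. Then $Q(X)=0\Rightarrow Q(g(X))=0$ holds for all
$X\in\overline\K^{\,n}$ if and only if $Q\circ g=\lambda Q$ for some
$\lambda\in\K$.
\end{property}

\paragraph{Equations true along a run.}
The introduction of~\cite{dOBP} describes completeness as finding all relations
of a given degree that hold at every step. Eigenvectors alone do not achieve
this. In characteristic zero, let $g(x,y)=(x+y,y)$ and start from $(0,0)$, so
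that $x=0$ always holds. Suppose that $Q\ne0$ and $Q\circ g=\lambda Q$.
Comparing leading coefficients in $x$ gives $\lambda=1$. Hence
$Q(ty,y)=Q(0,y)$ for all $t\in\mathbb N$, so $Q$ does not depend on $x$. Every
such $Q$ that vanishes at $(0,0)$ thus vanishes at $(1,0)$. Even taken
together, these equations do not imply $x=0$.

The weights nevertheless give this form of completeness, by another procedure.

\begin{theorem}\label{run}
Let $g$ be solvable, with $n$ variables, $k$ blocks and degree at most $D$. Let
$X_0\in\K^n$, $X_{t+1}=g(X_t)$ and $r\ge D^{k-1}$. A polynomial of weight at
most $r$ vanishes at every $X_t$ if and only if it vanishes at
$X_0,\dots,X_{N_r-1}$.

For fixed $n$, a basis of the polynomials of degree at most $d\ge1$ that vanish
at every $X_t$ can be computed with a number of field operations polynomial in
$d$ and $D$. For $\K=\mathbb Q$ and fixed $g$ and $X_0$, the bit complexity is
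polynomial in $d$.
\end{theorem}

\paragraph{Algorithm.}
Take $r=dD^{k-1}$ and a polynomial $Q$ of degree at most $d$ with unknown
coefficients. Run the loop and solve the linear system $Q(X_t)=0$,
$0\le t<N_r$. Neither $A$ nor its eigenvalues are computed, so all calculations
stay in $\K$.

\subsection{Multiple bodies}\label{sec:mult}

Suppose that each iteration chooses among bodies $g^{(1)},\dots,g^{(s)}$. The
weights depend only on the ordered partition and on $D$. If the bodies share
these data, one column $\mu_r$ linearizes all of them, with matrices
$A_1,\dots,A_s$, and sequences of assignments correspond to products of these
matrices. By Theorem~\ref{main}, the non-zero semi-invariants common to all
bodies are the common eigenvectors of the duals, with eigenvalues that may
depend on the body.

Some compatibility between bodies is necessary. The mappings $(x+y^2,y)$ and
$(x,y+x^2)$ are both solvable, but alternating them produces unbounded degrees,
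so no column linearizes both.

\paragraph{Algorithm.}
Start from $S=\{X_0\}$. As long as some $X\in S$ and some $i$ satisfy
$\mu_r(g^{(i)}(X))\notin\vect(\mu_r(S))$, add $g^{(i)}(X)$ to $S$.

\begin{property}\label{multi}
Let $g^{(1)},\dots,g^{(s)}$ have degree at most $D$ and be solvable for the
same ordered partition into $k$ blocks, and let $r\ge D^{k-1}$. The algorithm
needs at most $sN_r$ membership tests. A polynomial of weight at most $r$
vanishes on the final set $S$ if and only if it vanishes on all states
reachable from $X_0$.
\end{property}

\section{Comparison with earlier proofs}\label{comp}

\paragraph{Linearization.}
The construction in~\cite[Section~4.1]{dOBP} substitutes into the known
monomials, adds those that appear, and repeats. It needs a termination
argument, followed by a count of variables and an elevation step. Here all
three are consequences of~\eqref{key}, which also supplies the degree of the
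linearization.

A degree defined recursively along dependencies, as in~\cite{HFG}, requires
that distinct variables do not depend on each other cyclically. Solvable loops
are brought to that shape through Jordan forms, which may enlarge the field.
Giving one weight to a whole block avoids this step, because a linear form in
the block then weighs no more than any of its variables. The coefficients of
$g$ play no part in our proof.

This comparison rests on the main text of~\cite{dOBP} and, for the
linearization in~\cite{HFG}, on our recollection of its journal version. No
proof below depends on either paper.

\paragraph{Eigenvectors.}
The textbook argument sets aside $\varphi=0$, picks $u$ with $\varphi(u)=1$,
applies the hypothesis to $Y-\varphi(Y)u$ to get
$\varphi(f(Y))=\varphi(f(u))\,\varphi(Y)$, and then checks the converse. Ours
is a single chain of equivalences. The two have the same mathematical depth.

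\section{Conclusion and future work}

A solvable mapping does not raise a suitably weighted degree, just as an affine
mapping does not raise the ordinary one. This fact and the list of subspaces of
a plane prove the main result of~\cite{dOBP}. The uniform weights $D^{j-1}$ are
chosen to keep the proof short, and can be wasteful on a particular loop. Any
positive integer weights with $\wt(g_x)\le\wt(x)$ also give~\eqref{key}. We
have run no experiments, and the practical effect of this choice remains to be
measured.

\section{Appendix}

The first two paragraphs form the whole proof of the main result.

\paragraph{Linearization (Property~\ref{lin}).}
We show that $g$ does not raise weights, and deduce that $\mu_r$ linearizes it.

\begin{proof}
Let $x\in w_j$. A monomial of $g_x$ is either $1$, or a variable of $w_j$, or a
product of at most $D$ variables from earlier blocks, each of weight at most
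$D^{j-2}$. Hence $\wt(g_x)\le D^{j-1}=\wt(x)$. Weights add when monomials are
multiplied, so replacing each variable $x$ of a monomial by $g_x$ and expanding
produces no heavier monomial. This is~\eqref{key}.

Each entry of $\mu_r\circ g$ is therefore a linear combination of entries of
$\mu_r$, that is, $\mu_r\circ g=A\mu_r$. Finally, every monomial $M$ satisfies
\[
 \deg M\le\wt(M)\le D^{k-1}\deg M .
\]
The left inequality gives the bounds on the degrees and on $N_r$. The right one
shows that $\mu_r$ contains all monomials of degree at most $r/D^{k-1}$, among
them $1,x_1,\dots,x_n$. \qed
\end{proof}

\paragraph{Semi-invariants (Theorem~\ref{main}).}
We show that the semi-invariants form the union of the spaces $E_\lambda$.

\begin{proof}
The set $R=\{(\varphi(Y),\varphi(f(Y))):Y\in\K^m\}$ is a subspace of $\K^2$, so
it is $\{0\}$, a line, or the plane. Consequently,
\begin{align*}
 \varphi\text{ is a semi-invariant}
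 &\iff (0,1)\notin R\\
 &\iff R\subseteq\{(a,\lambda a):a\in\K\}\text{ for some }\lambda\in\K\\
 &\iff \varphi\circ f=\lambda\varphi\text{ for some }\lambda\in\K.
\end{align*}
For the second assertion, each polynomial of weight at most $r$ is
$Q=\varphi(\mu_r)$ for exactly one $\varphi$, and then
$Q\circ g=\varphi(A\mu_r)=(\varphi\circ f)(\mu_r)$. So $Q\circ g=\lambda Q$ if
and only if $\varphi\circ f=\lambda\varphi$. \qed
\end{proof}

\paragraph{Equations preserved on program states (Property~\ref{hyp}).}
We use Hilbert's Nullstellensatz~\cite[Chapter~IX, \S1]{Lang} in this form: if
$F,Q\in\K[X]$ and $F$ vanishes at every zero of $Q$ in $\overline\K^{\,n}$,
then $Q$ divides a power of $F$ in $\K[X]$.

\begin{proof}
If $Q\circ g=\lambda Q$, the implication is clear. Conversely, the implication
makes $Q$ divide a power of $Q\circ g$. Since $Q$ has no repeated factor,
unique factorization gives $Q\circ g=HQ$ with $H\in\K[X]$. If $H=0$, take
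$\lambda=0$. Otherwise, the parts of highest weight of $H$ and $Q$ have a
non-zero product, so by~\eqref{key}
\[
 \wt(H)+\wt(Q)=\wt(Q\circ g)\le\wt(Q).
\]
All variables have positive weight, so $H$ is a constant. \qed
\end{proof}

\paragraph{Equations true along a run (Theorem~\ref{run}).}
We show that the first $N=N_r$ states suffice, then bound the cost.

\begin{proof}
Write $Q=\varphi(\mu_r)$, so that $Q(X_t)=\varphi(A^t\mu_r(X_0))$. By the
Cayley--Hamilton theorem, $A^t$ is a linear combination of $A^0,\dots,A^{N-1}$.
Then $Q(X_t)$ is the same combination of $Q(X_0),\dots,Q(X_{N-1})$, which
proves the first assertion.

Take $r=dD^{k-1}$, so that every polynomial of degree at most $d$ has weight at
most $r$, and $N\le(dD^{n-1}+1)^n$. The algorithm evaluates $g$ fewer than $N$
times, and each coordinate of $g$ has at most $(D+1)^n$ terms. It then builds
and solves a system of $N$ linear equations in $\binom{n+d}{d}\le N$ unknowns.
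For fixed $n$, this takes polynomially many field operations.

Now let $\K=\mathbb Q$ and fix $g$ and $X_0$. By Property~\ref{lin} with
$r=D^{k-1}$, the coordinates of $X_t$ are entries of $B^tv$ for a fixed
rational matrix $B$ and a fixed rational vector $v$. They therefore have
$O(t+1)$ bits, and the coefficients of the system have $O(dN)$ bits. A basis of
the kernel of a rational matrix is computable in time polynomial in its bit
size~\cite{Edm}. \qed
\end{proof}

\paragraph{Multiple bodies (Property~\ref{multi}).}
The argument is that of~\cite{MS2}, applied to $\mu_r$.

\begin{proof}
The vector $\mu_r(X_0)$ has an entry equal to $1$, and each vector added lies
outside the current span. The vectors $\mu_r(X)$, $X\in S$, are thus
independent, so $|S|\le N_r$. The span only grows, so each pair $(X,i)$ needs
to be tested once.

At the end, let $L=\vect(\mu_r(S))$. For all $X\in S$ and all $i$ we have
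$A_i\mu_r(X)=\mu_r(g^{(i)}(X))\in L$. So $L$ is stable under every $A_i$. As it
contains $\mu_r(X_0)$, it contains $\mu_r(X)$ for every reachable $X$. If
$Q=\varphi(\mu_r)$ vanishes on $S$, then $\varphi$ vanishes on $L$, and $Q$
vanishes on all reachable states. The converse holds because every state in $S$
is reachable. \qed
\end{proof}

\end{document}
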